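# Cause-effect inference in dynamical systems under arbitrary hidden confounding: an uncertainty principle for generic filters

Claude

*Autonomous unpublished manuscript*

## Abstract

The Spectral Independence Criterion infers the causal direction between two time series by assuming that the filter linking them was drawn independently of its input. Its identifiability theory covers two series without noise or confounding. We show that the same generative model identifies the direction when the effect contains an *arbitrary* additional term. This term may depend on the cause in any way, and need only be independent of the random filter coefficients. The reason is an uncertainty principle: a complex random variable and its reciprocal cannot both have a Gaussian component. A random filter of length $m$ need only carry a fraction of order $1/\log m$ of the power of the effect, and this order is optimal in the worst case. For networks, we prove that all acyclic graphs explaining the same distribution share a causal order. Such an order can be estimated consistently, with no model for the confounders or for additional nonlinear interactions. Both results survive downsampling with aliasing. Finally, we determine which Gaussian scale mixtures of mechanisms permit identification under arbitrary confounding.

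## 1 Introduction

Time series recorded from one natural system usually share unobserved drivers. Methods that infer causal relations despite such confounders restrict them, or require additional observations. They assume linear mixing of independent non-Gaussian sources (Hoyer et al., 2008; Geiger et al., 2015), possibly in any number (Chen et al., 2025), or jointly Gaussian errors with sublinear mechanisms (Li et al., 2024). Others use graphical conditions (Mastakouri et al., 2021; Reiter et al., 2024), or auxiliary variables that modulate the noise variances (Zou et al., 2026). Slow sampling creates further hidden variables. It has been handled through non-Gaussian innovations (Gong et al., 2015; Tank et al., 2019), and through proxies in first-order models where every component series is recorded (Liu et al., 2023).

Another source of causal asymmetry is the principle of *Independence of Causal Mechanisms* (ICM). Shajarisales et al. (2015) turned it into the *Spectral Independence Criterion* (SIC) for a deterministic filter $\mathbf y=\mathbf h*\mathbf x$. Besserve et al. (2021) proved that SIC identifies the direction when $\mathbf h$ has many independent random coefficients. They named noise, nonlinearities, hidden confounders and multiple dimensions as the main open extensions. SIC itself does not withstand noise: if a coloured cause drives an effect dominated by white noise, it selects the wrong direction. ICM has also been used to detect confounding when the direction is known and the confounder is itself generic (Janzing and Schölkopf, 2018; Chen et al., 2022).

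We show that the generative model behind SIC identifies causal directions with no model of the confounder. After describing the setting (Sec. 2), we introduce a statistic of the two periodograms (Sec. 3). We prove that it identifies the direction, down to the optimal order of signal strength (Sec. 4). We then show that a causal order of a whole network is identifiable (Sec. 5). The last two sections treat downsampling (Sec. 6) and other distributions of mechanisms (Sec. 7). Proofs are in Appendix A.

Several ingredients come from earlier work. Pairing a concentration result with a forward-backward inequality follows the two SIC papers. Janzing et al. (2017) proved that a random frequency response is asymptotically Gaussian, and our Lemma 3 is a quantitative version of their argument. Frequencies play a role similar to the environments of Guo et al. (2023). Our statistic is a neighbourhood bound in the sense of Donoho (1988). The uncertainty principle was suggested by the absence of entire vectors in unitary representations of noncompact simple groups (Goodman, 1969), although we do not use that theory.

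## 2 Background and model description

### 2.1 Fourier coefficients of a recording

Real sequences are observed at times $0,\dots,n-1$. For $0\le k<n$ and $\tau\in\mathbb Z$, put
$$
\hat x_k^{(\tau)}=\frac1{\sqrt n}\sum_{t=-\tau}^{n-1-\tau}x_te^{-2\pi\mathbf i kt/n},\qquad \hat x_k=\hat x^{(0)}_k .
$$
We write $\langle\cdot\rangle$ for the average over $k$, and $\mathcal P(\mathbf x)=\langle|\hat x_k|^2\rangle$ for the empirical power. A summable filter $\mathbf g$ has frequency response $\hat g(\nu)=\sum_p g_pe^{-2\pi\mathbf i\nu p}$.

Throughout, $Z$ is a complex Gaussian variable with density $\pi^{-1}e^{-|w|^2}$. With $t\cdot w=\operatorname{Re}(\bar tw)$, its characteristic function is $\mathbb Ee^{\mathbf it\cdot Z}=e^{-|t|^2/4}$.

### 2.2 Generative model

A *generic filter* of length $m$ and energy $\sigma^2>0$ has coefficients
$$
h_\tau=\sigma b_\tau/\sqrt m,\qquad 0\le\tau<m,
$$
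where the $b_\tau$ are i.i.d. with mean $0$, variance $1$ and $\mathbb E|b_\tau|^3\le\beta$. This is the model used for identifiability by Besserve et al. (2021). The filter is drawn once, and we see one recording of length $n\ge m$.

**Assumption 1 (Confounded causal model).** *The effect is*
$$
\mathbf y=\mathbf h*\mathbf g*\mathbf x+\mathbf e, \tag{1}
$$
*where $\mathbf h$ is a generic filter independent of the pair $(\mathbf x,\mathbf e)$, and $\mathbf g$ is a fixed, unknown, summable filter with $|\hat g|\ge1$ for which $\mathbf g*\mathbf x$ is defined.*

In the basic case $\mathbf g$ is the identity. A general $\mathbf g$ accounts for unknown delays and invertible sensor filters on both channels, after rescaling $\sigma$.

The law of $\mathbf e$ given $\mathbf x$ is unrestricted and may change with $m$. For example, $\mathbf e=f(\mathbf x,U)$ may be any nonlinear, time-varying functional of the cause and of hidden variables $U$. Thus (1) describes an arbitrary confounded mechanism to which a small generic linear part has been added.

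### 2.3 Excitation by the cause

A constant cause reveals nothing, so some condition on $\mathbf x$ is needed. Define the *leakage* by
$$
\lambda=\langle\min(1,\lambda_k)\rangle,\qquad 
\lambda_k^2=\frac1m\sum_{\tau=0}^{m-1}\left|\frac{\widehat{(\mathbf g*\mathbf x)}^{(\tau)}_k}{\hat x_k}-\hat g(k/n)\right|^2,
$$
with $\lambda_k=\infty$ if $\hat x_k=0$. It measures boundary effects. It vanishes if $\mathbf x$ has period $n$ and no zero Fourier coefficient. For long recordings it is small under the following condition.

**Assumption 2 (Excitation).** *The series $\mathbf x$ is the sum of a Gaussian white noise of variance $c_1>0$ and an independent sequence, and $\mathbb Ex_t^2\le c_2$ for all $t$.*

Every stationary Gaussian process whose spectral density is bounded away from zero has this form.

**Lemma 1.** *Under Assumption 2, $\mathbb E\lambda\to0$ as $n/m\to\infty$. If $\mathbf g$ is the identity, then $\mathbb E\lambda\le4\big(c_2m/(c_1n)\big)^{1/4}$.*

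## 3 Gaussian content

### 3.1 Definition

Consider the empirical transfer function $\hat y_k/\hat x_k$ (Ljung, 1985). In the basic case, up to leakage,
$$
\hat y_k/\hat x_k=\hat h(k/n)+\hat e_k/\hat x_k .
$$
As $k$ varies, the first term behaves like $\sigma Z$, independently of the second. The distribution of the ratio across frequencies therefore has a Gaussian component, whatever $\mathbf e$ is.

**Definition 1.** *For $s>0$, let $\mathcal G_s$ be the set of distribution functions*
$$
F(u)=\mathbb P\big(|A+\sqrt sZ|^2\le u\big),\qquad u>0,
$$
*where $A$ is any complex random variable independent of $Z$.*

These sets shrink as $s$ grows, because $Z$ splits into independent Gaussian parts.

### 3.2 Measuring Gaussian content

Let $R_k=|\hat y_k|^2/|\hat x_k|^2\in[0,\infty]$, with $0/0=1$, and let $\hat F(u)=\langle\mathbf 1\{R_k\le u\}\rangle$. Fix a tolerance $0<\delta<1/18$. The *Gaussian content* from $\mathbf X$ to $\mathbf Y$ is
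$$
\gamma_{\mathbf X\to\mathbf Y}=\sup\Big\{s>0:\ \sup_{u>0}|\hat F(u)-F(u)|\le\delta\ \text{ for some }F\in\mathcal G_s\Big\}, \tag{2}
$$
with $\sup\emptyset=0$. Exchanging the series defines $\gamma_{\mathbf Y\to\mathbf X}$. Like SIC, this statistic ignores phases, and hence time order.

## 4 Identifiability results

### 4.1 Concentration in the causal direction

**Theorem 1.** *Under Assumption 1, for an absolute constant $C$,*
$$
\mathbb P\big(\gamma_{\mathbf X\to\mathbf Y}<\sigma^2\big)\le\frac{C\beta}{\delta^3\sqrt m}+\frac{27\,\mathbb E\lambda}{\delta^2}. \tag{3}
$$

The bound does not involve $\mathbf e$.

### 4.2 Forward-backward inequality

Every member of $\mathcal G_s$ extends to an entire function that vanishes at $0$. Suppose a positive variable and its reciprocal had distribution functions $F$ and $G$ of this kind. Then
$$
F(u)+G(1/u)=1 \tag{4}
$$
for $u>0$, and so for all complex $u\neq0$. Averaging over the unit circle gives $0=1$. The next result makes this contradiction quantitative.

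**Proposition 1 (Uncertainty principle).** *If $F\in\mathcal G_s$ and $G\in\mathcal G_{s'}$, then*
$$
\sup_{u>0}|F(u)+G(1/u)-1|\ \ge\ \tfrac19\exp\big(-16/\sqrt{ss'}\big).
$$

**Theorem 2 (Forward-backward inequality).** *For every pair of recordings, with the convention $0\cdot\infty=0$,*
$$
\gamma_{\mathbf X\to\mathbf Y}\,\gamma_{\mathbf Y\to\mathbf X}\le\theta(\delta)^2,\qquad\theta(\delta):=\frac{16}{\log(1/(18\delta))}.
$$

### 4.3 Inference algorithm

We normalise by the powers, assumed nonzero, so that the decision does not depend on units.

> **Algorithm 1 (Direction).**
> 1. Compute $\Gamma_{\mathbf X\to\mathbf Y}=\gamma_{\mathbf X\to\mathbf Y}\,\mathcal P(\mathbf x)/\mathcal P(\mathbf y)$ and $\Gamma_{\mathbf Y\to\mathbf X}=\gamma_{\mathbf Y\to\mathbf X}\,\mathcal P(\mathbf y)/\mathcal P(\mathbf x)$.
> 2. Return the direction with the larger value.

### 4.4 Identifiability of the generative model

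Call $\mathcal S=\sigma^2\mathcal P(\mathbf x)/\mathcal P(\mathbf y)$ the *generic share*. In the basic case it measures the fraction of the effect's power that passes through $\mathbf h$.

**Theorem 3 (Identifiability under arbitrary confounding).** *Under Assumption 1, the probability that $\mathcal S>\theta(\delta)$ and Algorithm 1 does not return $\mathbf X\to\mathbf Y$ is at most the right side of (3).*

If $m\to\infty$ and $\mathbb E\lambda\to0$, we may let $\delta\to0$ slowly, so that every fixed positive share suffices. If $\mathbb E\lambda=o(m^{-1/4})$, the choice $\delta=m^{-1/8}$ shows that a share of $129/\log m$ suffices. By Lemma 1, this applies in the basic case under Assumption 2 when $n/m^2\to\infty$.

For example, let a hidden series $\mathbf e$ drive $\mathbf x$ through a strong generic filter, and let $\mathbf y=\mathbf e+\mathbf h*\mathbf x$ with $\sigma$ small. Then $\mathbf y$ is almost a copy of a cause of $\mathbf x$. The algorithm still returns $\mathbf X\to\mathbf Y$ in the limit.

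The order $1/\log m$ cannot be improved.

**Theorem 4 (Optimality).** *Fix $0<c<1$, and let $n=m$ and $\sigma^2=c/\log m$. There are models satisfying Assumption 1, with $\lambda=0$ and $\mathcal S\log m\to c$ in probability, in which the total variation distance between the laws of $(\mathbf x,\mathbf y)$ and $(\mathbf y,\mathbf x)$ tends to $0$.*

Asymptotically, no method tells these models from their mirror images better than chance.

## 5 Extension to networks

### 5.1 Network model

Let $G$ be a directed acyclic graph (DAG) on $d\ge2$ recorded series. Write $\mathrm{nd}_G(j)$ for the set of nodes other than $j$ and its descendants.

**Assumption 3 (Confounded network).** *For each edge $i\to j$ of $G$ we have $\mathbf x^j=\mathbf h^{ij}*\mathbf x^i+\mathbf e^{ij}$. Here $\mathbf h^{ij}$ is a generic filter of length $m$ and energy $\sigma_{ij}^2$, independent of $\big(\mathbf e^{ij},(\mathbf x^l)_{l\in\mathrm{nd}_G(j)}\big)$.*

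This holds in every structural model
$$
\mathbf x^j=\sum_{i\in\mathrm{pa}(j)}\mathbf h^{ij}*\mathbf x^i+f_j\big(\mathbf x^{\mathrm{pa}(j)},U\big)
$$
in which the filters and $U$ are mutually independent. The functionals $f_j$ are arbitrary, and $U$ may act on all nodes.

The edge set cannot be identified in this generality, since the empty graph with $U=(\mathbf x^1,\dots,\mathbf x^d)$ always fits. We therefore seek a *causal order*, in which every node comes after its ancestors. Theorem 3 does not provide one. It orients a pair known to be adjacent, but the confounder can imitate further edges, and these could conceivably close a cycle.

### 5.2 All explanations share a causal order

Let $\xi$ be a random vector in $\mathbb C^d$, representing the Fourier coefficients at a random frequency. For $i\in S$ and $j\notin S$, write $[i\to j\mid S]$ if, for some $\sigma>0$ and some random variable $\varepsilon$,
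$$
(\xi_S,\xi_j)\ \overset{\text{law}}{=}\ (\xi_S,\ \sigma Z\xi_i+\varepsilon),\qquad Z\text{ independent of }(\xi_S,\varepsilon). \tag{5}
$$
The property passes to subsets of $S$ that contain $i$. We say that a DAG $G$ *explains* $\xi$ if $[i\to j\mid\mathrm{nd}_G(j)]$ holds for each of its edges.

**Theorem 5 (Common causal order).** *Let $\xi$ be any random vector in $(\mathbb C\setminus\{0\})^d$. The union of all DAGs that explain $\xi$ is acyclic.*

The law of $\xi$ thus determines an ordering that is correct for every possible explanation. No density, moment or faithfulness condition is imposed.

### 5.3 Identifiability of the network model

Fix a lower bound $s>0$ on the energies. Let $\mathcal M(i,j,S)$ be the set of laws on $\mathbb C^{S\cup\{j\}}$ of the form (5) with $\sigma^2=s$. For a law $L$ on $\mathbb C^d$, define the misfit
$$
\Delta_G(L)=\max_{i\to j\text{ in }G}\ d_{\mathrm{BL}}\big(L_{\mathrm{nd}_G(j)\cup\{j\}},\ \mathcal M(i,j,\mathrm{nd}_G(j))\big).
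$$
Subscripts on $L$ denote marginals, $d_{\mathrm{BL}}$ is the bounded Lipschitz distance, and the empty graph has misfit $0$.

> **Algorithm 2 (Causal order).**
> 1. Form the empirical law $L$ of the vectors $(\hat x^1_k,\dots,\hat x^d_k)$, $0\le k<n$.
> 2. Find the smallest $\delta^*$ for which the union of the DAGs with $\Delta_G(L)\le\delta^*$ has a cycle.
> 3. Return a topological order of the union of the DAGs with $\Delta_G(L)<\delta^*$.

**Theorem 6.** *Fix $d,s,\beta,c_1,c_2$. Suppose that Assumption 3 holds with all $\sigma_{ij}^2\ge s$, and that each series satisfies Assumption 2. As $m\to\infty$ and $n/m\to\infty$, Algorithm 2 returns a causal order of $G$ with probability tending to $1$, uniformly over all such models.*

## 6 Robustness to downsampling

The decimation result of Besserve et al. (2021) requires an ideal anti-aliasing filter. Here none is needed, because the skipped samples act as one more confounder.

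**Proposition 2.** *Suppose that Assumption 3, or Assumption 1 in the basic case, holds with filters of length $Dm$. Then the series $\tilde x_t=x_{Dt}$ satisfy the same assumption, with the same graph, filter length $m$, and energies divided by $D$. Assumption 2 is also preserved.*

Theorems 3 and 6 therefore apply to the downsampled recordings.

## 7 Extension to other distributions of mechanisms

Our results use both the independence of the mechanism and the Gaussian law of its frequency response. To see how much of the latter is needed, replace $Z$ by $K=\sqrt V Z$, where $V\ge0$ is independent of $Z$.

Call $K$ *reversible* if some random pair $(\xi_1,\xi_2)$ in $(\mathbb C\setminus\{0\})^2$ satisfies both $[1\to2\mid1]$ and $[2\to1\mid2]$, with $K$ in place of $Z$ in (5).

**Theorem 7.** *Let $\mathbb EV^4<\infty$. Then $K$ is reversible if and only if there is an $a>0$ such that*
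$$
\mathbb P(V\le v)\ge e^{-a/v}\qquad\text{for all }0<v\le1. \tag{6}
$$

In particular, independence alone is not enough. A cascade of two generic filters has limiting response $ZZ'$, with $Z'$ an independent copy of $Z$. Here $V=|Z'|^2$ is exponential, so (6) holds. Arbitrary confounding can therefore reverse the limiting distribution of a link that passes entirely through a hidden mediator. This is why Assumption 3 places a generic filter on each edge.

## 8 Discussion

The random filter model introduced to justify SIC identifies causal directions and causal orders under arbitrary hidden confounding. It also tolerates additive noise in the effect, additional nonlinear terms and aliasing.

The results have limits. Feedback and measurement noise on the cause are not covered, since both make $(\mathbf x,\mathbf e)$ depend on $\mathbf h$. The constants in Theorem 3 are far too large to certify a decision at realistic sizes, and Algorithm 2 enumerates all DAGs. These are identifiability results, and we report no experiments. Theorem 4 shows that the worst case requires filters exponentially long in $1/\mathcal S$. Its proof uses periodic signals with $n=m$, and we leave open how far much longer aperiodic recordings lower this threshold.

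## References

- V. Bentkus. A Lyapunov-type bound in $\mathbb R^d$. *Theory Probab. Appl.* 49, 2005.
- M. Besserve, N. Shajarisales, D. Janzing, B. Schölkopf. Cause-effect inference through spectral independence in linear dynamical systems: theoretical foundations. arXiv:2110.15595, 2021.
- W. Chen et al. Identification of causal direction under an arbitrary number of latent confounders. arXiv:2510.22711, 2025.
- Y.-L. Chen, L. Minorics, D. Janzing. Correcting confounding via random selection of background variables. arXiv:2202.02150, 2022.
- D. Donoho. One-sided inference about functionals of a density. *Ann. Statist.* 16, 1988.
- P. Geiger et al. Causal inference by identification of vector autoregressive processes with hidden components. *ICML*, 2015.
- M. Gong et al. Discovering temporal causal relations from subsampled data. *ICML*, 2015.
- R. Goodman. Analytic and entire vectors for representations of Lie groups. *Trans. Amer. Math. Soc.* 143, 1969.
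- S. Guo, V. Tóth, B. Schölkopf, F. Huszár. Causal de Finetti: on the identification of invariant causal structure in exchangeable data. *NeurIPS*, 2023.
- G. H. Hardy. A theorem concerning Fourier transforms. *J. London Math. Soc.* 8, 1933.
- P. Hoyer et al. Estimation of causal effects using linear non-Gaussian causal models with hidden variables. *Int. J. Approx. Reason.* 49, 2008.
- D. Janzing, B. Schölkopf. Detecting confounding in multivariate linear models via spectral analysis. *J. Causal Inference* 6, 2018.
- D. Janzing, N. Shajarisales, M. Besserve. A central limit like theorem for Fourier sums. arXiv:1707.06819, 2017.
- C. Li, X. Shen, W. Pan. Nonlinear causal discovery with confounders. *J. Amer. Statist. Assoc.* 119, 2024.
- M. Liu, X. Sun, L. Hu, Y. Wang. Causal discovery from subsampled time series with proxy variables. *NeurIPS*, 2023.
- L. Ljung. On the estimation of transfer functions. *Automatica* 21, 1985.
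- A. Mastakouri, B. Schölkopf, D. Janzing. Necessary and sufficient conditions for causal feature selection in time series with latent common causes. *ICML*, 2021.
- N.-D. Reiter, J. Wahl, A. Gerhardus, J. Runge. Causal inference on process graphs, part II. arXiv:2406.17422, 2024.
- N. Shajarisales, D. Janzing, B. Schölkopf, M. Besserve. Telling cause from effect in deterministic linear dynamical systems. *ICML*, 2015.
- A. Tank, E. Fox, A. Shojaie. Identifiability and estimation of structural vector autoregressive models for subsampled and mixed-frequency time series. *Biometrika* 106, 2019.
- J. Zou, W. Li, W. Lin. Using heteroscedasticity for causal discovery under hidden confounding. arXiv:2610.21219, 2026.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

Reduced modulo $n$, the windows defining $\hat x^{(q)}$ and $\hat x$ differ in at most $\min(n,|q|)$ places. Parseval's identity gives
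$$
\mathbb E\langle|\hat x_k^{(q)}-\hat x_k|^2\rangle\le4c_2\min(1,|q|/n). \tag{7}
$$
Moreover,
$$
\widehat{(\mathbf g*\mathbf x)}_k^{(\tau)}=\sum_pg_pe^{-2\pi\mathbf ikp/n}\,\hat x_k^{(\tau+p)}. \tag{8}
$$
Put $\kappa=\sum_p|g_p|\min(1,(m+|p|)/n)^{1/2}$. By Minkowski's inequality, $\big(\mathbb E\langle\lambda_k^2|\hat x_k|^2\rangle\big)^{1/2}\le2\sqrt{c_2}\,\kappa$.

The real part of $\hat x_k$ contains an independent Gaussian term of variance at least $c_1/2$. Hence, for $a>0$,
$$
\mathbb P(|\hat x_k|\le a)\le2a/\sqrt{c_1}. \tag{9}
$$
It follows that $\mathbb E\lambda\le2a/\sqrt{c_1}+2\sqrt{c_2}\,\kappa/a$. The best $a$ gives $\mathbb E\lambda\le4(c_2/c_1)^{1/4}\sqrt\kappa$. Finally, $\kappa\to0$ by dominated convergence, and $\kappa=\sqrt{m/n}$ for the identity. ∎

### A.2 Proofs of Proposition 1 and Theorem 2

**Lemma 2.** *Every $F\in\mathcal G_s$ extends to an entire function with $F(0)=0$ and*
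$$
|F(z^2)|\le4\exp\big((\operatorname{Im}z)^2/s\big),\qquad z\in\mathbb C .
$$
*The function $r\mapsto F(r^2)$ is $3/\sqrt s$-Lipschitz on $\mathbb R$.*

*Proof.* By scaling, take $s=1$. The bounds are uniform in $A$, so by averaging and rotation invariance we may take $A=a\ge0$ constant. Then $H(r):=F(r^2)=\int_0^rw\,J(w)\,dw$, where
$$
J(w)=\frac1\pi\int_0^{2\pi}\exp\big(-(w-a\cos\phi)^2-a^2\sin^2\phi\big)\,d\phi .
$$
The function $J$ is entire and even. Hence so is $H$, and $F$ is entire with $F(0)=0$.

For real $x,y$ we have $0<J(x)\le2$ and $|J(x+\mathbf iy)|\le e^{y^2}J(x)$. Also, $|x|J(x)$ is the arc length integral of $\pi^{-1}e^{-|w-a|^2}$ over the circle $|w|=|x|$. On that circle $|dw|\le|d\operatorname{Re}w|+|d\operatorname{Im}w|$, and each coordinate takes each value at most twice. Thus $|x|J(x)\le4/\sqrt\pi<3$, which is the Lipschitz bound.

Integrating vertically from $x$, and using $\int_0^{|y|}e^{v^2}dv\le e^{y^2}$, we get
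$$
|H(x+\mathbf iy)|\le1+\int_0^{|y|}(3+2v)e^{v^2}dv\le4e^{y^2}.\qquad∎
$$

*Proof of Proposition 1.* Rescaling $u$ replaces both parameters by $\sqrt{ss'}$, so assume $s=s'$. Let $\Phi(u)=F(u)+G(1/u)-1$ and $\epsilon=\sup_{u>0}|\Phi(u)|\le1$.

The function $\Phi(z^2)+\Phi(z^{-2})$ is holomorphic on $\mathbb C\setminus\{0\}$ and invariant under $z\mapsto-1/z$. The pairs $\{z,-1/z\}$ are the fibres of the map $\zeta=(z-1/z)/2$ onto $\mathbb C$. Therefore
$$
\Phi(z^2)+\Phi(z^{-2})=\Psi(\zeta)
$$
for an entire function $\Psi$; the singularities at the branch values $\pm\mathbf i$ are removable. We record three facts.

1. Real $\zeta$ correspond to real $z$, so $|\Psi|\le2\epsilon$ on $\mathbb R$.
2. We have $|\operatorname{Im}z|+|\operatorname{Im}(1/z)|=2|\operatorname{Im}\zeta|$. By Lemma 2, $|\Psi|\le18e^{16/s}$ on the strip $|\operatorname{Im}\zeta|\le2$.
3. Since $F(0)=G(0)=0$, the mean of $\Phi(z^2)+\Phi(z^{-2})$ over $|z|=1$ is $-2$. So $|\Psi(\zeta_0)|\ge2$ at some point $\zeta_0$ of the segment $[-\mathbf i,\mathbf i]$.

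Apply Hadamard's three lines theorem between the real axis and the line $\operatorname{Im}\zeta=\pm2$ on the side of $\zeta_0$. As $|\operatorname{Im}\zeta_0|\le1$ and $2\epsilon\le18e^{16/s}$, it yields
$$
2\le(2\epsilon)^{1/2}(18e^{16/s})^{1/2}.
$$
Hence $\epsilon\ge e^{-16/s}/9$. ∎

*Proof of Theorem 2.* Let $s,F$ and $s',G$ be admissible in (2) for the two directions. The backward empirical distribution function takes the value $1-\hat F(u-)$ at $1/u$. Since $F$ is continuous, $|F(u)+G(1/u)-1|\le2\delta$ for all $u>0$. Proposition 1 gives $\sqrt{ss'}\le\theta(\delta)$. Take suprema over $s$ and $s'$. ∎

### A.3 Proofs of Theorems 1 and 3

We use the following result of Bentkus (2005). Let $W_\tau$ be independent centred vectors in $\mathbb R^4$ whose sum has invertible covariance $\Sigma$. On every convex set, the law of the sum differs from $N(0,\Sigma)$ by at most $C\sum_\tau\mathbb E|\Sigma^{-1/2}W_\tau|^3$. In this subsection $C$ denotes absolute constants.

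Put $B_k=m^{-1/2}\sum_\tau b_\tau e^{-2\pi\mathbf ik\tau/n}$.

**Lemma 3.** *For any deterministic convex sets $Q_0,\dots,Q_{n-1}\subset\mathbb C$,*
$$
\mathbb E\Big[\big\langle\mathbf 1\{B_k\in Q_k\}-\mathbb P(Z\in Q_k)\big\rangle^2\Big]\le C\beta/\sqrt m .
$$

*Proof.* Let $\mu(q)=\big|m^{-1}\sum_{\tau<m}e^{2\pi\mathbf iq\tau/n}\big|$. As $n\ge m$, the mean of $\mu(q)^2$ over $q$ modulo $n$ is $1/m$.

Regard $(B_k,B_{k'})$ as a vector in $\mathbb R^4$, with covariance $\Sigma$. By the product formulas for sines and cosines, the entries of $\Sigma-I/2$ are bounded in modulus by
$$
\kappa_{kk'}=\mu(2k)+\mu(2k')+\mu(k-k')+\mu(k+k').
$$
The map $k\mapsto2k$ is at most two-to-one modulo $n$. By Cauchy–Schwarz, the mean of $\kappa_{kk'}$ is therefore at most $5/\sqrt m$.

If $\kappa_{kk'}\le1/16$, then $\|\Sigma-I/2\|\le1/4$, and $N(0,\Sigma)$ is within $C\kappa_{kk'}$ of $N(0,I/2)$ in total variation. Bentkus's theorem then shows that, on convex sets, the law of $(B_k,B_{k'})$ is within $C(\beta/\sqrt m+\kappa_{kk'})$ of that of two independent copies of $Z$. For $\kappa_{kk'}>1/16$ this bound is trivial.

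Expand the square in the statement. Apply the bound to $Q_k\times Q_{k'}$, $Q_k\times\mathbb C$ and $\mathbb C\times Q_{k'}$, and average over $k,k'$, using $\beta\ge1$. ∎

*Proof of Theorem 1.* Condition on $(\mathbf x,\mathbf e)$, which leaves the law of $\mathbf h$ unchanged. If $\hat x_k\ne0$, identity (8) applied to the filter $\mathbf h$ gives
$$
\frac{\hat y_k}{\sigma\hat x_k}=a_k+w_kB_k+\epsilon_k,\qquad a_k=\frac{\hat e_k}{\sigma\hat x_k},\quad w_k=\hat g(k/n),\quad\mathbb E|\epsilon_k|^2=\lambda_k^2 .
$$
If $\hat x_k=0$, set $a_k=0$ and $w_k=1$. For real $r$, define
$$
\tilde H(r)=\langle\mathbf 1\{|a_k+w_kB_k|\le r\}\rangle,\qquad H(r)=\langle\mathbb P(|a_k+w_kZ|\le r)\rangle .
$$
Since $|w_k|\ge1$, the function $u\mapsto H(\sqrt u/\sigma)$ belongs to $\mathcal G_{\sigma^2}$. By Lemma 2, $H$ is $3$-Lipschitz.

Choose at most $6/\delta$ points at which $H$ takes the multiples of $\delta/6$ in $(0,1)$. Discs are convex, so Lemma 3 and Chebyshev's inequality apply at each point. Outside an event of probability $C\beta\delta^{-3}m^{-1/2}$, we have $|\tilde H-H|\le\delta/6$ at all these points. By monotonicity, $\sup|\tilde H-H|\le\delta/3$.

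Let $q$ be the fraction of indices with $\hat x_k=0$ or $|\epsilon_k|>\delta/9$. Markov's inequality gives $\mathbb Eq\le9\lambda/\delta$, and then $\mathbb P(q>\delta/3)\le27\lambda/\delta^2$. For $r>0$,
$$
\tilde H(r-\delta/9)-q\le\hat F(\sigma^2r^2)\le\tilde H(r+\delta/9)+q .
$$
Outside the two exceptional events, $|\hat F(\sigma^2r^2)-H(r)|\le\delta$ for all $r>0$, so $\gamma_{\mathbf X\to\mathbf Y}\ge\sigma^2$. Integrate over $(\mathbf x,\mathbf e)$. ∎

*Proof of Theorem 3.* Suppose that $\gamma_{\mathbf X\to\mathbf Y}\ge\sigma^2$ and $\mathcal S>\theta(\delta)$. Then $\Gamma_{\mathbf X\to\mathbf Y}>\theta(\delta)$. The product of the two scores is at most $\theta(\delta)^2$ by Theorem 2, so $\Gamma_{\mathbf Y\to\mathbf X}<\theta(\delta)$. Theorem 1 completes the proof. ∎

### A.4 Proof of Theorem 4

Take Gaussian $b_\tau$ and let $\mathbf g$ be the identity. Let $\mathbf x$ and $\mathbf u$ be standard Gaussian vectors in $\mathbb R^m$, independent of each other and of $\mathbf h$, extended periodically. Then $\lambda=0$ almost surely. Define a real periodic sequence $\mathbf e$ by
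$$
\hat e_k=(1-\sigma^2|\hat x_k|^2)_+^{1/2}\,\hat u_k .
$$
Given $\mathbf x$, one period of $\mathbf y=\mathbf h*\mathbf x+\mathbf e$ is a centred Gaussian vector. Its covariance is circulant, with eigenvalues $\max(1,\sigma^2|\hat x_k|^2)$.

This covariance is the identity unless some $|\hat x_k|^2$ exceeds $\sigma^{-2}$. At most two of the $\hat x_k$ are real standard Gaussians, and the others are distributed as $Z$. The exceptional event thus has probability at most
$$
me^{-1/\sigma^2}+4e^{-1/(2\sigma^2)}=m^{1-1/c}+4m^{-1/(2c)}\to0 .
$$
So $(\mathbf x,\mathbf y)$ is within $o(1)$ in total variation of two independent standard Gaussian vectors. That law is symmetric, and under it $\mathcal P(\mathbf x)/\mathcal P(\mathbf y)\to1$ in probability. ∎

### A.5 Proof of Theorem 5

We use the theorem of Hardy (1933). If $|f(x)|\le Ce^{-\alpha x^2}$ and $|\int f(x)e^{\mathbf i\omega x}dx|\le Ce^{-\alpha'\omega^2}$ on $\mathbb R$, with $\alpha,\alpha'>0$ and $\alpha\alpha'>1/4$, then $f=0$.

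We also need two further relations between nodes.

- Write $i\prec l$ if the distribution function of $|\xi_l/\xi_i|^2$ on $(0,\infty)$ extends to an entire function.
- For $i\in S$ and $l\notin S$, write $[i\Rightarrow l\mid S]$ if there is a constant $T$ such that, almost surely, the conditional characteristic function $\mathbb E[e^{\mathbf it\cdot\xi_l}\mid\xi_S]$ vanishes whenever $|t||\xi_i|>T$.

**Lemma 4.** *Let $i,j,l$ be distinct nodes.*

*(a) Each of $[i\to l\mid S]$ and $[i\Rightarrow l\mid S]$ implies $i\prec l$. The relations $i\prec l$ and $l\prec i$ cannot both hold.*

*(b) Let $i\in S$ and $j,l\notin S$. If $[i\to j\mid S\cup\{l\}]$ and $[j\to l\mid S\cup\{j\}]$, then $[i\Rightarrow l\mid S]$.*

*(c) For $z\notin\{i,l\}$, the relations $[z\to i\mid z,l]$ and $[i\Rightarrow l\mid z,i]$ cannot both hold.*

*(d) For $z\notin\{i,j\}$, with $z=l$ allowed, the following cannot all hold:*
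$$
[z\to i\mid z,l],\qquad[i\to j\mid z,i,l],\qquad[j\to l\mid\{z,i,j\}\setminus\{l\}].
$$

*Proof.* (a) For $\to$, apply Lemma 2. For $\Rightarrow$, the characteristic function of $\xi_l/\xi_i$ vanishes outside a disc. Its density $f$ thus extends to an entire function of the two real coordinates. Then
$$
\mathbb P(|\xi_l/\xi_i|\le r)=r^2\int_{|w|\le1}f(rw)\,dw
$$
is an even entire function of $r$, so $i\prec l$. An entire extension vanishes at $0$ because the ratio is almost surely nonzero. The argument at (4) now excludes having both $i\prec l$ and $l\prec i$.

(b) Let $\sigma,\sigma'$ be the constants in the two hypotheses. Both representations persist under the conditional law given $\xi_S$, for almost every value of $\xi_S$. Work under this law. For $t\in\mathbb C$, consider the complex measure
$$
\nu_t(dw)=\mathbb E\big[e^{\mathbf it\cdot\xi_l};\ \xi_j\in dw\big].
$$
By the first hypothesis, $\nu_t$ is the convolution of the law of $\sigma\xi_iZ$ with a complex measure of total variation at most $1$. It therefore has a bounded continuous density $f_t$, and
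$$
\Big|\int e^{\mathbf i\omega\cdot w}f_t(w)\,dw\Big|\le e^{-\sigma^2|\xi_i|^2|\omega|^2/4}.
$$
Integrating out the Gaussian variable in the second hypothesis gives
$$
|f_t(w)|\le f_0(w)\,e^{-\sigma'^2|t|^2|w|^2/4}.
$$
Apply Hardy's theorem to $x\mapsto\int f_t(x+\mathbf iy)\,dy$. This function vanishes when $|t||\xi_i|>2/(\sigma\sigma')$. Its integral is $\mathbb E[e^{\mathbf it\cdot\xi_l}\mid\xi_S]$, which proves (b).

(c) Condition on $\xi_z$, and consider the measure $\mathbb E[e^{\mathbf it\cdot\xi_l};\ \xi_i\in dw]$ for $t\ne0$. By the first relation it is a Gaussian convolution, so it has a real-analytic density. By the second it vanishes on $|w|>T/|t|$. It is therefore zero. The characteristic function of $\xi_l$ given $\xi_z$ then vanishes at every $t\ne0$, which contradicts its continuity at $0$.

(d) If $z\ne l$, part (b) with $S=\{z,i\}$ gives $[i\Rightarrow l\mid z,i]$, contradicting (c). If $z=l$, part (b) with $S=\{i\}$ gives $i\prec l$, while the first relation gives $l\prec i$. ∎

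*Proof of Theorem 5.* It suffices to show that any family $\mathfrak F$ of DAGs explaining $\xi$ has a common sink. Indeed, after deleting that sink, the graphs explain the remaining coordinates, and we can repeat. We use induction on $d$, the case $d=1$ being trivial.

**Case 1: no graph in $\mathfrak F$ has a directed path with two edges.** Every edge then ends in a sink of its own graph, so it satisfies (5) given all other nodes. Without a common sink, the union contains a walk $z\to i\to j\to l$. By Lemma 4(a), $z\ne j$ and $i\ne l$. This contradicts Lemma 4(d).

**Case 2: some $G\in\mathfrak F$ has such a path.** Let $o\to p$ be the second-to-last edge of a longest path of $G$. Let $N$ be the set of children of $p$ in $G$. This set is nonempty, contains neither $o$ nor $p$, and consists of sinks of $G$. Hence
$$
[p\to q\mid\text{all nodes except }q]\qquad\text{for every }q\in N, \tag{10}
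$$
$$
[o\to p\mid\text{all nodes outside }N\cup\{p\}]. \tag{11}
$$
In particular $o\prec p$. We claim that no edge of any $H\in\mathfrak F$ leaves $N$.

*Step 1: in $H$, the node $p$ is not a descendant of any $q\in N$.* An edge $q\to p$ would contradict (10) and Lemma 4(a). A longer path from $q$ would end in $z\to i\to p$, possibly with $z=q$. Since $q$ is an ancestor of $i$ in $H$, that graph gives $[z\to i\mid z,q]$ and $[i\to p\mid z,i,q]$. Together with (10), this contradicts Lemma 4(d) with $(j,l)=(p,q)$.

*Step 2: if $H$ has an edge $q\to r$ with $q\in N$, then $p\prec r$.* By Step 1, $p\in\mathrm{nd}_H(r)$. Lemma 4(b), applied to (10) and this edge, gives
$$
[p\Rightarrow r\mid S]\qquad\text{whenever }p\in S\subset\mathrm{nd}_H(r)\setminus\{q\}. \tag{12}
$$
Take $S=\{p\}$ and use Lemma 4(a).

*Step 3: for such an edge, $r\in N$.* Suppose that $r\notin N$. We know that $r\ne p$ by Step 1. Also $r\ne o$, since $p\prec r$ and $o\prec p$.

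If $o\in\mathrm{nd}_H(r)$, then (12) gives $[p\Rightarrow r\mid o,p]$ and (11) gives $[o\to p\mid o,r]$. This contradicts Lemma 4(c).

Otherwise $H$ has a path from $q$ through $r$ to $o$. Let $z\to i\to o$ be its last two edges. By Step 1, $p$ is neither on this path nor a descendant in $H$ of one of its nodes. So $H$ gives
$$
[z\to i\mid z,p],\qquad[i\to o\mid z,i,p]. \tag{13}
$$
There are three possibilities.

- If $i\in N$, Step 2 gives $p\prec o$, which contradicts $o\prec p$.
- If $i\notin N$ and $z\in N$, Step 2 gives $p\prec i$. But (13), (11) and Lemma 4(b) with $S=\{i\}$ give $i\prec p$, a contradiction.
- If $i,z\notin N$, then (11) gives $[o\to p\mid z,i,o]$. Together with (13), this contradicts Lemma 4(d) with $(j,l)=(o,p)$.

The claim follows. Every directed path that starts in $N$ stays in $N$, so the subgraphs induced on $N$ explain $\xi_N$. As $|N|<d$, they have a common sink. No edge leaves $N$, so this node is a common sink of $\mathfrak F$. ∎

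### A.6 Proof of Theorem 6

*The threshold $\delta^*$ stays away from zero.* Each set $\mathcal M(i,j,S)$ is weakly closed. Indeed, if laws of the form (5) converge, the corresponding pairs $(\xi_S,\varepsilon)$ are tight, and a subsequential limit represents the limit law. Hence $\Delta_G(L)=0$ implies that $G$ explains a vector with law $L$.

We can write
$$
\delta^*(L)=\min_{\mathfrak F}\max_{G\in\mathfrak F}\Delta_G(L),
$$
where $\mathfrak F$ ranges over the finitely many families of DAGs whose union has a cycle. This function is continuous in $L$. By Theorem 5, it is positive at every law carried by $(\mathbb C\setminus\{0\})^d$.

By (9) and $\mathbb E\langle|\hat x^j_k|^2\rangle\le c_2$, the mean measures $\mathbb EL$ are uniformly tight in $(\mathbb C\setminus\{0\})^d$. Fix $\eta>0$. Markov's inequality and Prokhorov's theorem provide a compact set of laws on this space that contains $L$ with probability at least $1-\eta$, in every model. On that set $\delta^*\ge\delta_0$ for some $\delta_0>0$.

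*The true graph has vanishing misfit.* Fix an edge $i\to j$ of $G$, and put $S=\mathrm{nd}_G(j)$ and $\sigma=\sigma_{ij}$. Since $\mathbb E(x^j_t)^2\ge\sigma^2c_1$, we have $\sigma^2\le c_2/c_1$.

Define $B_k$ from $\mathbf h^{ij}$ as in A.3. With $k$ uniform and the model's random sequences held fixed, let $\tilde L$ and $M$ be the laws of
$$
\big(\hat x^S_k,\ \hat e^{ij}_k+\sigma B_k\hat x^i_k\big)\qquad\text{and}\qquad\big(\hat x^S_k,\ \hat e^{ij}_k+\sigma Z\hat x^i_k\big).
$$
Then $M\in\mathcal M(i,j,S)$, because $\sigma^2\ge s$. By (7) and (8),
$$
\mathbb E\,d_{\mathrm{BL}}(L_{S\cup\{j\}},\tilde L)\le2\sigma\sqrt{c_2m/n}\to0 .
$$
Now condition on $(\mathbf e^{ij},\mathbf x^S)$. For a box $Q$, the $k$th atom of $\tilde L$ lies in $Q$ exactly when $B_k$ lies in a certain convex set, possibly empty. Lemma 3 gives
$$
\mathbb E\big(\tilde L(Q)-M(Q)\big)^2\le C\beta/\sqrt m .
$$
With high probability a fixed large cube carries almost all the mass of $L_{S\cup\{j\}}$, and a slightly larger one does the same for $\tilde L$. Partitioning it into finitely many small boxes shows that $d_{\mathrm{BL}}(\tilde L,M)\to0$ in probability. All these estimates are uniform over the models.

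Thus $\Delta_G(L)<\delta_0\le\delta^*$ with probability at least $1-\eta-o(1)$. On this event, the returned order respects every edge of $G$. Let $\eta\to0$. ∎

### A.7 Proof of Proposition 2

Separate the lags divisible by $D$:
$$
y_{Dt}=\frac{\sigma}{\sqrt D}\,\frac1{\sqrt m}\sum_{\tau=0}^{m-1}b_{D\tau}\,\tilde x_{t-\tau}+\Big(e_{Dt}+\sum_{D\nmid\tau}h_\tau x_{Dt-\tau}\Big).
$$
The coefficients $(b_{D\tau})$ are independent of $\mathbf x$, $\mathbf e$ and the other coefficients taken jointly. The bracket can therefore serve as the new term $\tilde e_t$. In a network the same argument applies to each edge, with the non-descendant series included in the joint independence. Subsampling preserves both the white component and the moment bound in Assumption 2. ∎

### A.8 Proof of Theorem 7

*Necessity of (6).* Let a pair satisfy both relations, with constants $\sigma,\sigma'$. Then $\xi_2/\xi_1$ has the law of $A+\sigma\sqrt VZ$, with $A,V,Z$ independent. Replacing $V$ by $\max(V,v)$ changes this law by at most $\mathbb P(V\le v)$ in total variation. It also puts the distribution function of the squared modulus in $\mathcal G_{\sigma^2v}$.

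The same holds in the reverse direction. Proposition 1 gives
$$
2\,\mathbb P(V\le v)\ge\tfrac19\exp\big(-16/(\sigma\sigma'v)\big),
$$
which implies (6).

*Sufficiency of (6).* Let $\varphi(t)=\mathbb Ee^{-V|t|^2/4}$ be the characteristic function of $K$. Its derivatives up to order $7$ are bounded, since $\mathbb E|K|^7<\infty$. Taking $v=1/(1+|t|)$ in (6) gives $\varphi(t)\ge e^{-(a+1)(1+|t|)}$. The derivatives of $1/\varphi$ up to order $7$ are therefore $O(e^{8(a+1)|t|})$.

Put $\psi_r(t)=1/\varphi(rt)-1$ for $0\le r\le1/(16(a+1))$. With $C$ depending only on the law of $V$, we have $|\psi_r(t)|\le Cr|t|e^{|t|/2}$. The derivatives of $\psi_r$ of orders $1$ to $7$ are bounded by $Cre^{|t|/2}$.

Consider the following density on $\mathbb C$ and its characteristic function:
$$
p(w)=\frac5{2\pi}(1+|w|^2)^{-7/2},\qquad\chi(t)=\big(1+|t|+|t|^2/3\big)e^{-|t|}.
$$
The first odd power of $|t|$ in the expansion of $\chi$ is $|t|^5$. Its derivatives of order $j\le7$ are thus $O(1+|t|^{5-j})$ near $0$, and $O(|t|^2e^{-|t|})$ at infinity.

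By Leibniz's rule, near $0$ the derivatives of $\chi\psi_r$ are $O(r)$ up to order $6$ and $O(r/|t|)$ at order $7$. So they are weak derivatives on the whole plane, with $L^1$ norms at most $Cr$. The inverse Fourier transform $q_r$ of $\chi\psi_r$ is real and satisfies
$$
|q_r(w)|\le Cr(1+|w|^2)^{-7/2}.
$$
Choose $\sigma>0$ so small that $p+q_r\ge0$ for all $r\le\sigma$. Then $p+q_r$ is a probability density with characteristic function $\chi(t)/\varphi(rt)$. If $W_r$ has this density and is independent of $K$, then $rK+W_r$ has density $p$.

Finally, let $(\xi_1,\xi_2)$ have density proportional to $(1+|\xi_1|^2+|\xi_2|^2)^{-7/2}$. Given $\xi_1$, the variable $\xi_2/\sqrt{1+|\xi_1|^2}$ has density $p$. Take $r=\sigma|\xi_1|/\sqrt{1+|\xi_1|^2}\le\sigma$. Since $K$ is rotation invariant, the conditional law of $\xi_2$ is that of
$$
\sigma K\xi_1+\sqrt{1+|\xi_1|^2}\;W_r,
$$
with $K$ independent of $(\xi_1,W_r)$. This is $[1\to2\mid1]$ for $K$. The joint density is symmetric, so $[2\to1\mid2]$ holds as well. ∎
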